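# The Finite-Sample Gap Between Decision Trees and Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

An axis-aligned decision tree has infinite Radon total variation ($\mathcal R\mathrm{TV}$), yet a shallow ReLU network can fit any finite sample of it. We determine how the cost of doing so grows. For $n$ uniform points in $[0,1]^d$ labelled by any fixed nonconstant tree, the least $\mathcal R\mathrm{TV}$ of an interpolant is $n^{1/3+1/d}$ when $d\ge3$ and $n^{3/4}$ when $d=2$, up to logarithmic factors.

We then allow a fixed error $\varepsilon$ at each sample point. For $d\ge4$, this constant changes the *exponent* of $n$, and it does so infinitely often as $\varepsilon\to0$. We find the exponent exactly for $1/8\le\varepsilon<1/2$; it jumps at $\varepsilon=1/4$. Classification and score learning are thus the two ends of an infinite hierarchy.

As a consequence, for $d\ge3$, no loss and no amount of weight decay lets a globally optimized wide network learn a noiseless tree with squared error below $n^{-1/3-1/d}$, up to logarithms. A tree learner achieves $O(\log n/n)$.

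## 1 Introduction

A decision tree computes a piecewise-constant function $f_{\sf DT}:\mathbb R^d\to\{0,1\}$. A one-hidden-layer ReLU network computes a continuous score $f$, and weight decay penalizes its Radon total variation $\|f\|_{\mathcal R}$. Kumar (2026) showed that $\|f_{\sf DT}\|_{\mathcal R}=\infty$. That paper also distinguishes recovering a tree's decisions by thresholding from learning a score close to the tree.

Training only sees the tree at $n$ random points $X_1,\dots,X_n$. The obstruction it meets is therefore the finite quantity
$$
M_n(\varepsilon):=\inf\big\{\|f\|_{\mathcal R}:\ |f(X_i)-f_{\sf DT}(X_i)|\le\varepsilon\ \text{ for all } i\le n\big\}.
$$
*How fast does $M_n(\varepsilon)$ diverge, and how does the rate depend on $\varepsilon$?*

**From score learning to classification.** The tolerance links the two goals. At $\varepsilon=0$ the score must reproduce the labels. For $\varepsilon$ just below $1/2$ it need only stay bounded on the sample and classify it with a small margin at threshold $1/2$.

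**This paper.** One could fit the sample by smoothing each split within the empty gap of width about $1/n$ around it, at a cost of about $n$. It is much cheaper to use a wider transition and memorize the points inside it, although the labels are noiseless. We show that this strategy is optimal for exact fitting, up to logarithms. A positive tolerance allows a different kind of memorization, which is polynomially cheaper still.

**Contributions (informal).**

1. *The cost of exact fitting.* Up to logarithms, $M_n(0)=n^{\alpha_d}$, where $\alpha_2=3/4$ and $\alpha_d=1/3+1/d$ for $d\ge3$ (Theorem 1).
2. *An infinite hierarchy of exponents.* For $d\ge4$, the growth exponent of $M_n(\varepsilon)$ behaves as in the table below (Theorem 2).
3. *A limit on weight decay.* Wide networks have squared error at least $n^{-\alpha_d}$ up to logarithms, however the penalty is tuned (Theorem 4).

| Tolerance | Growth exponent, $d\ge4$ |
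|---|---|
| $\frac14\le\varepsilon<\frac12$ | $\frac13+\frac1d-\frac1{3d}$ |
| $\frac18\le\varepsilon<\frac14$ | $\frac13+\frac1d-\frac1{3d(2d-1)}$ |
| $0<\varepsilon<\frac18$ | strictly below $\frac13+\frac1d$, and tending to it as $\varepsilon\to0$ |
| $\varepsilon=0$ | $\frac13+\frac1d$ |

## 2 Related Work

**Trees and Radon total variation.** The function-space description of weight decay used here is due to Savarese et al. (2019), Ongie et al. (2020) and Parhi and Nowak (2021). Kumar (2026) studies this seminorm for trees and their smoothings, and bounds it for a smooth score that thresholds exactly to a box. Those results concern the whole tree and give no rate in the sample size.

**Minimum-norm interpolation.** Estimation rates for norm-controlled shallow networks are known for targets that have finite norm or are Hölder smooth (Parhi and Nowak, 2023; Yang and Zhou, 2024). A tree is neither. Minimum-norm interpolants have been analysed in one dimension (Hanin, 2021; Joshi et al., 2024) and for parities on the Boolean cube (Ardeshir et al., 2023). We know of no earlier determination of their growth exponent for a discontinuous target in dimension $d\ge2$.

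**Flat boundaries without a margin.** For labels separated by parallel hyperplanes, Paccolat et al. (2021a) give scaling arguments for kernel support vector machines. They predict the learning-curve exponent $(d-1+\xi)/(3d-3+\xi)$ for a kernel with a cusp of order $\xi\in(0,2)$. Paccolat et al. (2021b) extend the heuristic to trained networks. Formally setting $\xi=3$ gives the first row of our table, which rests on a similar balance between slab width and spacing along the boundary. The other rows also depend on the sample points *outside* the slab.

**Methods we borrow.** Memorization by bumps of nearest-neighbour radius appears in Rakhlin and Zhai (2019). The Sobolev embedding in Lemma 5(a) is a variant of one in Mao et al. (2024). Our main lower bound adapts the golfing scheme of Gross (2011), using a filter of the telescoping tensor-product form introduced by Smolyak (1963).

## 3 Problem Setup

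**Data and trees.** Let $d\ge2$, and let $X_1,\dots,X_n$ be independent and uniform on $\Omega=[0,1]^d$. Fix an axis-aligned tree $f_{\sf DT}$ that is not almost everywhere constant on $\Omega$. An *$h$-slab* is the set of points of $\Omega$ within distance $h$ of one of its split hyperplanes.

**Radon total variation.** We use the characterization of Ongie et al. (2020). The seminorm $\|f\|_{\mathcal R}$ is the least total variation of a measure $\mu$ on $\mathbb S^{d-1}\times\mathbb R$ such that
$$
f(x)=\ell(x)+\int\big[(w^\top x-b)_+-(-b)_+\big]\,d\mu(w,b),\qquad \ell\text{ affine}.\tag{1}
$$
The integral term is $\|f\|_{\mathcal R}$-Lipschitz. For every affine map $\Phi$ between Euclidean spaces,
$$
\|f\circ\Phi\|_{\mathcal R}\le\operatorname{Lip}(\Phi)\,\|f\|_{\mathcal R}.\tag{2}
$$

**Conventions.** Put $L=\log n$ and $\delta=n^{-1/d}$. Constants $c,C>0$ may change from line to line. They depend on $d$, the tree and any other parameter held fixed as $n\to\infty$. "With high probability" (w.h.p.) means with probability tending to one. Random $o(1)$ terms tend to zero in probability.

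### 3.1 Three standard tools

Let $\mathcal N_k$ consist of the sums of an affine function and at most $k$ ReLU units.

**(T1) Bernstein's inequality** (Pinelis, 1994). Let $\xi_1,\dots,\xi_N$ be i.i.d. in a separable Hilbert space, with $\|\xi_1\|\le B$ and $\mathbb E\|\xi_1\|^2\le v^2$. For $u\ge1$, with probability at least $1-2e^{-u}$, their average is within $C(v\sqrt{u/N}+Bu/N)$ of its mean.

**(T2) Uniform approximation** (Siegel, 2023, Theorem 3). On a bounded subset of $\mathbb R^d$, every $f$ is uniformly within $C\|f\|_{\mathcal R}\,k^{-(d+3)/(2d)}$ of an element of $\mathcal N_k$.

**(T3) Counting.** Suppose a family of sets has at most $\Pi$ traces on any $2n$ points, and $nv\ge8$. Then some member of volume greater than $v$ misses the sample with probability at most $2\Pi\,2^{-nv/2}$ (Blumer et al., 1989). The sets $\{g>0\}$ with $g\in\mathcal N_k$ have $\Pi\le n^{Ck}$. Indeed, once the activation pattern and output sign of each unit are fixed, the values of $g$ are linear in $O(k)$ parameters.

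## 4 Exact Fitting of Sampled Decision Trees via Shallow Networks

Define
$$
\alpha_d=\min\Big\{\frac12+\frac1{2d},\ \frac13+\frac1d\Big\}.
$$

**Theorem 1.** *For every $d\ge2$, w.h.p.*
$$
L^{-C}n^{\alpha_d}\le M_n(0)\le L^{C}n^{\alpha_d}.
$$

*Proof outline.* Smoothing the tree at width $h$ costs about $1/h$ and leaves about $nh$ sample points unfitted. We repair each with a bump of radius about $\delta$. One bump costs $1/\delta$. Many bumps partly cancel in the Radon domain, so together they cost
$$
\min\big\{nh/\delta,\ \sqrt{nh}\,\delta^{-3/2}\big\}.
$$
Balancing this against $1/h$ gives $h=n^{-\alpha_d}$.

For the lower bound, a score of small norm cannot follow the jump, so its residual correlates with a test function concentrated near a split. Since the residual vanishes on the sample, we may subtract from the test function its empirical version.

It remains to show that every ReLU responds weakly to the resulting sampling error. Removing the low frequencies isotropically is not enough, because a ReLU nearly parallel to the split crosses all of the error at once. We construct a filter that works for every direction. The part it removes is sampled again on fresh data, and the process converges geometrically. Full proofs are in Appendices A.2 and B.3. ∎

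**Remark (Other input distributions).** Theorems 1 and 2 hold for any density on $\Omega$ bounded above and below. By rejection sampling, such a sample w.h.p. contains a uniform sample of size $cn$ and is contained in one of size $Cn$. The fitting cost is monotone in the sample.

## 5 Approximate Fitting of Sampled Decision Trees via Shallow Networks

Put
$$
q_0=0,\qquad q_J=1+(2d-2)\,q_{J-1},\qquad \alpha_{d,J}=\frac13+\frac1d-\frac1{3d\,q_J}\qquad(J\ge1).
$$

**Theorem 2.** *Let $d\ge4$ and fix $0<\varepsilon<1/2$.*

1. *If $\varepsilon\ge1/(4J)$, then w.h.p. $M_n(\varepsilon)\le L^Cn^{\alpha_{d,J}}$.*
2. *If $1/4\le\varepsilon<1/2$, then $M_n(\varepsilon)=n^{\alpha_{d,1}+o(1)}$. If $1/8\le\varepsilon<1/4$, then $M_n(\varepsilon)=n^{\alpha_{d,2}+o(1)}$.*
3. *If $m\ge d+2$ is an integer and $\varepsilon\le\frac14(4m+4)^{-8m}$, then w.h.p. $M_n(\varepsilon)\ge n^{\alpha_d-1/m}$.*

*Proof outline.* Around each unfitted point, place $J$ ellipsoidal bumps of different aspect ratios, flattened along the split. Each is large enough to be cheap and may contain many sample points. Their pairwise intersections, however, contain only the centre. Twice their sum, minus one bump that covers them all, equals $2J-1$ at the centre and lies in $[-1,1]$ at every other sample point. It therefore reduces a residual of $1/2$ to errors of at most $1/(4J)$.

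The lower bounds for $\varepsilon<1/4$ use the scheme of Theorem 1 and track the total weight it places on sample points. Weight $W$ gives a bound for every $\varepsilon<1/(2W)$. A suitable filter achieves $W\le2+o(1)$, which explains the threshold $1/4$. Full proofs are in Appendices A.3, B.3 and B.4. ∎

**Corollary 3.** *Let $d\ge4$. For every $\varepsilon\in(0,1/2)$ there are $\varepsilon'\in(0,\varepsilon)$ and $c>0$ such that w.h.p. $M_n(\varepsilon')\ge n^cM_n(\varepsilon)$.*

*Proof.* Choose $J\ge1/(4\varepsilon)$, and then $m\ge d+2$ with $1/m<\alpha_d-\alpha_{d,J}$. Apply parts 1 and 3 of Theorem 2. ∎

## 6 Weight Decay Learns Trees Slowly

Define the truncated risk
$$
\operatorname{Risk}(f)=\int_\Omega\min\{1,\,|f-f_{\sf DT}|^2\}\,dx.
$$
It is a lower bound for both the mean squared error and the $L_1$ calibration error used by Kumar (2026).

**Theorem 4.** *Let $d\ge2$ and fix $B\ge0$. The following hold w.h.p.*

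1. *For every loss $\mathcal L\ge0$ with $\mathcal L(y,y)=0$ and every $\lambda>0$, each minimizer $\hat f$ of*
$$
\sum_{i\le n}\mathcal L\big(f(X_i),f_{\sf DT}(X_i)\big)+\lambda\|f\|_{\mathcal R}
$$
*has $\operatorname{Risk}(\hat f)\ge L^{-C}n^{-\alpha_d}$.*
2. *If $d\ge3$, every interpolant with $\|f\|_{\mathcal R}\le L^BM_n(0)$ satisfies*
$$
L^{-C}n^{-1/3-1/d}\le\operatorname{Risk}(f)\le L^Cn^{-1/3}.
$$
3. *Some interpolant with $\|f\|_{\mathcal R}\le L^CM_n(0)$ has $\operatorname{Risk}(f)\le Cn^{-\alpha_d}$.*

The proof is in Appendix C. By contrast, (T3) shows that any tree that fits the sample and has no more leaves than $f_{\sf DT}$ has risk $O(L/n)$ w.h.p.

**Remark (Finite width).** Part 1 also holds for global minimizers over networks of width at least $n+1$, with ordinary weight decay and unpenalized biases. The value $M_n(0)$ is attained in $\mathcal N_n$ (Parhi and Nowak, 2021). By (6) below, one more unit realizes the affine part on $\Omega$ at cost $O(1+M_n(0))$.

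## 7 Conclusion and Future Work

On a finite sample, the infinite $\mathcal R\mathrm{TV}$ of a tree becomes a power law whose exponent does not depend on the tree. In dimension at least four it does depend on the required accuracy, and infinitely many polynomial separations lie between classification and exact score learning.

**Future Directions.** We leave two gaps. We do not know the exact exponent for $0<\varepsilon<1/8$, and the upper bounds with $J\ge3$ may not be sharp. We also locate the risk exponent of the exact minimum-norm interpolant only within $[1/3,\,1/3+1/d]$ for $d\ge3$.

# Supplementary Materials

- Appendix A: upper bounds in Theorems 1 and 2.
- Appendix B: lower bounds in Theorems 1 and 2.
- Appendix C: proof of Theorem 4.

## A Upper Bounds on the Fitting Cost

### A.1 Bumps and smoothed trees

Fix a smooth $\chi:\mathbb R^d\to[0,1]$, supported in the open unit ball and equal to $1$ on the ball of radius $1/2$.

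**Lemma 5.**

(a) *If $u$ is smooth and supported in $B(0,D)$, then $\|u\|_{\mathcal R}\le C_D\|u\|_{H^{(d+3)/2}}$.*

(b) *Let $u=\sum_{i\le k}a_i\chi((x-x_i)/r)$ have summands with disjoint supports, where $|x_i|\le C$, $|a_i|\le1$ and $r\le1$. Then $\|u\|_{\mathcal R}\le C\min\{k/r,\ \sqrt k\,r^{-3/2}\}$.*

(c) *Write $x=(t,z)\in\mathbb R\times\mathbb R^{d-1}$. Let $u=\sum_{i\le k}a_i\chi\big(\frac{t-t_i}\tau,\frac{z-z_i}\rho\big)$ have summands with disjoint supports, where $\tau\le\rho\le1$, $|t_i|\le\tau/\rho$, $|z_i|\le C$ and $|a_i|\le1$. Then $\|u\|_{\mathcal R}\le C\sqrt{k/(\tau^2\rho)}$.*

*Proof.* (a) Fourier inversion in polar coordinates gives $u(x)=\int_{\mathbb S^{d-1}}G_w(w^\top x)\,dw$. The Fourier transform of $G_w''$ is a constant times $\zeta_w(\omega)=|\omega|^{d+1}\hat u(\omega w)$. By Cauchy–Schwarz and Plancherel,
$$
\|u\|_{\mathcal R}^2\le\Big(\int\|G_w''\|_1\,dw\Big)^2\le C\int\|\zeta_w\|_{H^1}^2\,dw\le C\int(1+|\xi|)^{d+3}\big(|\hat u|^2+|\nabla\hat u|^2\big)\,d\xi .
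$$
Finally, multiplication by $x_j$ is bounded in $H^{(d+3)/2}$ on functions supported in $B(0,D)$.

(b) Each summand costs at most $C/r$ by (a) and (2). Disjointness gives $\|u\|_{H^j}\le C\sqrt k\,r^{d/2-j}$ for $j=0$ and $j=d+3$. The $H^{(d+3)/2}$ norm is at most the geometric mean of these two norms. Now apply (a).

(c) The function is a sum as in (b), with $r=\rho$, composed with $(t,z)\mapsto(t\rho/\tau,z)$. Apply (2). ∎

**Lemma 6.** *For $1/n\le h\le1$ there is $F_h:\Omega\to[0,1]$ with an extension satisfying $\|F_h\|_{\mathcal R}\le CL^d/h$. It equals $f_{\sf DT}$ outside the $h$-slabs, and $|F_h-f_{\sf DT}|\le1/2$ at almost every point lying in exactly one slab.*

*Proof.* Let $H$ be the distribution function of a smooth even density on $[-1,1]$. Convolve $f_{\sf DT}$ with this density, scaled by $h$, in every coordinate. The pointwise claims follow.

Almost everywhere, the tree is a fixed linear combination of products $\prod_{j\in S}\mathbf 1\{x_j>\theta_j\}$. Convolution replaces each factor by $H((x_j-\theta_j)/h)$. Put $H_0(u)=H(u)-H(u/2)$, which has compact support. With $l=\lceil\log_2(1/h)\rceil$,
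$$
H(u/h)=H\big(u/(2^lh)\big)+\sum_{i=0}^{l-1}H_0\big(u/(2^ih)\big).
$$
On $\Omega$, the function $H$ in the first term can be replaced by a fixed smooth function of compact support. Expanding the products gives $O(L^d)$ terms. Each is one of finitely many $C_c^\infty$ functions composed with an affine map of Lipschitz constant at most $1/h$. Apply (2) and Lemma 5(a), which holds in every dimension. ∎

W.h.p. all distances between sample points exceed $n^{-2}$. On that event, the dyadic scales chosen below take only $O(L)$ values.

**Lemma 7.** *Let $E\subset\Omega$ be deterministic. W.h.p., for any values $a_i\in[-1,1]$ assigned to the sample points in $E$, there is a function $u$ that takes these values, vanishes at all other sample points, and satisfies*
$$
\|u\|_{\mathcal R}\le L^C\,n|E|/\delta\quad(d=2),\qquad \|u\|_{\mathcal R}\le L^C\sqrt{n|E|}\,\delta^{-3/2}\quad(d\ge3).
$$
*It is supported within distance $\delta$ of the sample points in $E$.*

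*Proof.* Let $r_i$ be the largest number $2^{-l}\delta$, with $l\ge0$, for which $B(X_i,2r_i)$ contains no other sample point. The balls $B(X_i,r_i)$ are disjoint. Put
$$
u=\sum_{X_i\in E}a_i\,\chi\big((x-X_i)/r_i\big).
$$
The number $k_l$ of terms of radius $2^{-l}\delta$ satisfies $\mathbb Ek_l\le Cn|E|2^{-ld}$. Apply Lemma 5(b) at each scale. Its two bounds have expectations at most
$$
Cn|E|\,\delta^{-1}2^{-l(d-1)}\qquad\text{and}\qquad C\sqrt{n|E|}\,\delta^{-3/2}2^{-l(d-3)/2}.
$$
Sum over the $O(L)$ scales and use Markov's inequality. ∎

### A.2 Proof of the upper bound in Theorem 1

Take $h=n^{-\alpha_d}$ and let $E$ be the union of the $h$-slabs, so that $|E|\le Ch$. Apply Lemma 7 to the residuals $a_i=f_{\sf DT}(X_i)-F_h(X_i)$. Then $F_h+u$ interpolates the sample, and both terms have norm at most $L^C/h$. ∎

### A.3 Proof of Theorem 2, part 1

**Scales.** Put $h=n^{-\alpha_{d,J}}$ and $G=n^{1/(3q_J)}$. For $1\le j\le J$, define thicknesses and radii
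$$
\tau_j=n^{1/3}h\,G^{-q_{j-1}},\qquad \rho_j=n^{1/3}h\,G^{2q_{j-1}}.
$$
We have $n(n^{1/3}h)^d=G$, so the recursion for $q_j$ gives
$$
\tau_j^2\rho_j=nh^3,\qquad n\tau_{j+1}\rho_j^{d-1}=1\quad(j<J),\qquad nh\rho_J^{d-1}=1.\tag{3}
$$
Moreover $h\le\tau_J\le\dots\le\tau_1=\rho_1\le\dots\le\rho_J=o(1)$.

**Construction.** Call a sample point $X_i$ *simple* if it lies in exactly one $h$-slab. For such a point, write $x-X_i=(t,z)$ with $t$ normal to that slab, and define
$$
E_{ij}(\sigma)=\big\{x:\ t^2/\tau_j^2+|z|^2/\rho_j^2<\sigma^2\big\}.
$$
Let $\sigma_i$ be the largest $\sigma\in\{1,\frac12,\frac14,\dots\}$ such that:

- $B(X_i,4\sigma\rho_J)$ contains no other sample point that lies in a slab;
- no other sample point lies in two of the sets $E_{ij}(\sigma)$, $1\le j\le J$.

The first condition excludes a set of volume at most $Ch(\sigma\rho_J)^{d-1}$. The second excludes volume at most $C\sigma^d\sum_{j<J}\tau_{j+1}\rho_j^{d-1}$. If $\sigma_i=\sigma<1$, one of them fails at $2\sigma$. Hence (3) gives
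$$
\mathbb E\,\#\{i\text{ simple}:\sigma_i=\sigma\}\le Cnh\,\sigma^{d-1}.\tag{4}
$$

Define
$$
u_i(x)=2\sum_{j=1}^J\chi\Big(\frac t{\sigma_i\tau_j},\frac z{\sigma_i\rho_j}\Big)-\chi\Big(\frac{x-X_i}{2\sigma_i\rho_J}\Big).
$$
By the first condition, these functions have disjoint supports, and $u_i$ vanishes at all other sample points in slabs. We have $u_i(X_i)=2J-1$. The last bump equals $1$ on every $E_{ij}(\sigma_i)$, so the second condition gives $|u_i|\le1$ at every other sample point.

Let $a_i=f_{\sf DT}(X_i)-F_h(X_i)$. The points lying in two or more slabs form a set of volume $O(h^2)$. Let $u$ be the correction from Lemma 7 for this set and these residuals. Put
$$
f=F_h+u+\sum_{i\text{ simple}}\frac{a_i}{2J}\,u_i.\tag{5}
$$
Since $|a_i|\le1/2$ at simple points, the error of $f$ is at most $1/(4J)$ at simple points and at sample points outside the slabs. It is zero at the remaining sample points.

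**Cost.** Group the bumps in (5) by split hyperplane, by $\sigma_i$ and by shape. By Lemma 5(b,c) and (3), a group of $k$ bumps at scale $\sigma$ costs at most $C\sqrt{k/(\sigma^3nh^3)}$. This includes the covering bumps, because $\rho_J^3\ge nh^3$.

By (4), this bound has expectation at most $C\sigma^{(d-4)/2}/h\le C/h$. There are $O(L)$ groups, so their total cost is at most $L^C/h$ w.h.p. Finally,
$$
\|u\|_{\mathcal R}\le L^Ch\,n^{1/2+3/(2d)}\le L^C/h,
$$
since $2\alpha_{d,J}\ge\frac23+\frac4{3d}\ge\frac12+\frac3{2d}$. Lemma 6 completes the proof. ∎

## B Lower Bounds on the Fitting Cost

W.h.p. the convex hull of the sample contains a fixed ball. If $f$ fits the sample within $\varepsilon<1/2$, its affine part in (1) is $O(1+\|f\|_{\mathcal R})$ on the sample, and hence on that ball. Therefore
$$
|\nabla\ell|+\operatorname{Lip}(f)+\sup_\Omega|f|\le C(1+\|f\|_{\mathcal R}).\tag{6}
$$

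Since the tree is nonconstant, we can choose orthonormal coordinates $x=(t,z)$ and a cube $Q=[-2a,2a]^d\subset\Omega$ on which $f_{\sf DT}$ agrees almost everywhere with $y(x):=\mathbf 1\{t>0\}$.

### B.1 A filter for ReLUs of every direction

Choose radii $s=R_0<R_1<\dots<R_K<R_{K+1}=1$, and put
$$
\eta_j=(s^3/R_{j+1})^{1/2}\le s\qquad(0\le j\le K).
$$
Let $\mathsf A_j$ be convolution in $t$ with the symmetric triangular density on $[-\eta_j,\eta_j]$. Let $\mathsf B_j$ be convolution in $z$ with the product of the symmetric triangular densities on $[-R_j,R_j]$. Set $\mathsf B_{K+1}=0$ and define
$$
\mathsf P=\sum_{j=0}^K\mathsf A_j(\mathsf B_j-\mathsf B_{j+1}).
$$
This operator fixes affine functions. Its kernel $p$ is even, is supported in $[-R_K,R_K]^d$, and satisfies
$$
\|p\|_1\le2(K+1),\qquad \|p\|_\infty\le2\sum_{j=0}^K\big(\eta_jR_j^{d-1}\big)^{-1}.\tag{7}
$$
Let $\Psi$ be the family of functions $(I-\mathsf P)\phi$, where $\phi(x)=(w^\top x-b)_+$ with $|w|=1$ and $b\in\mathbb R$. This family is invariant under translations.

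**Lemma 8.** *Every $\psi\in\Psi$ satisfies*
$$
\|\psi\|_\infty\le C(K+1)s,\qquad \sup_t\int_{[-a,a]^{d-1}}\psi(t,z)^2\,dz\le C(K+1)^2s^3.
$$

*Proof.* Let $\theta$ be the length of the $z$-component of $w$. Decompose
$$
\psi=(I-\mathsf B_0)\phi+\sum_{j=0}^K\psi_j,\qquad \psi_j=(I-\mathsf A_j)(\mathsf B_j-\mathsf B_{j+1})\phi .
$$
It suffices to bound each term by $Cs$ and its squared integral by $Cs^3$.

The last term has $|\psi_K|\le\eta_K=s^{3/2}$. The others vanish if $\theta=0$, so assume $\theta>0$. The first term is bounded by $Cs$ and vanishes unless $|w^\top x-b|\le C\theta s$. For fixed $t$, this confines $z$ to a set of measure at most $Cs$.

For $j<K$, put $U=\eta_j$ and $V=\theta R_{j+1}$. The two factors in $\psi_j$ commute, and applying either one first gives $|\psi_j|\le C\min\{U,V\}$. Both annihilate affine functions, so $\psi_j$ vanishes unless $|w^\top x-b|\le C(U+V)$. Thus
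$$
\int\psi_j^2\,dz\le C\min\{U,V\}^2\,\frac{U+V}\theta\le C\,\frac{U^2V}\theta=Cs^3.\qquad∎
$$

### B.2 The sampling scheme

Call the radii, together with numbers $h$ and $\gamma$, *admissible* if
$$
n^{-4/5}\le h\le n^{-1/3},\qquad s\ge1/n,\qquad R_K\le L^{-2},\qquad K\le L,
$$
$$
\gamma\le L^{-7},\qquad n\eta_jR_j^{d-1}\ge1/\gamma\quad(0\le j\le K).
$$
Set $T=\lceil8L/\log(1/\gamma)\rceil$, which is at most $L$ for large $n$. Take disjoint batches $\mathcal B_0,\dots,\mathcal B_{T-1}$ of $N=\lfloor n/T\rfloor$ sample points each.

Let $g_0$ be the positive multiple of $\operatorname{sign}(t)$ on $[-h,h]\times[-a,a]^{d-1}$, extended by zero, with $\|g_0\|_1=1$. Define recursively
$$
\nu_k=\frac1N\sum_{X\in\mathcal B_k}g_k(X)\,\delta_X,\qquad e_k=g_k\,dx-\nu_k,\qquad g_{k+1}=p*e_k,
$$
where $\delta_X$ is the point mass at $X$. All these objects are supported in $Q$, since $TR_K=o(1)$. Given the earlier batches, $e_k$ has mean zero. Put $W=\sum_{k<T}\|\nu_k\|_{\rm TV}$.

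**Proposition 9.** *For admissible parameters, w.h.p. every $f$ that fits the sample within $\varepsilon<1/2$ satisfies*
$$
\frac12-\varepsilon W-o(1)\le L^C\|f\|_{\mathcal R}\Big(h+\sqrt{\frac{s^3}{nh}}+\frac s{nh}\Big).
$$

*Proof.* **Step 1: second moments.** By (7) and $\|p\|_2^2\le\|p\|_1\|p\|_\infty$,
$$
\|p\|_\infty/N+\|p\|_2^2/N\le CL^3\gamma\le\gamma^{1/2}.\tag{8}
$$
For any kernel $\tilde p$, integrating the pointwise variance gives
$$
\mathbb E\|\tilde p*e_k\|_2^2\le\|\tilde p\|_2^2\,\mathbb E\|g_k\|_2^2/N.
\quad\text{Hence}\quad
\mathbb E\|g_k\|_2^2\le C(CL^3\gamma)^k/h.\tag{9}
$$
In particular $\mathbb E\|g_T\|_2^2\le Cn^{-3}$, so $\|g_T\|_1\le1/n$ w.h.p.

Since $\mathsf Py=\mathsf A_Ky$, we have $|(I-\mathsf P)y|\le1$. Each term in the following two sums therefore has second moment at most $\mathbb E\|g_k\|_2^2/N\le CL/(nh)$, and
$$
\sum_{k<T}|\langle e_k,(I-\mathsf P)y\rangle|=o(1),\qquad \sum_{k<T}\big|\|\nu_k\|_{\rm TV}-\|g_k\|_1\big|=o(1).\tag{10}
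$$

**Step 2: uniform bounds.** Put $v_k=\sup_{\psi\in\Psi}\|g_k\psi\|_2$. Lemma 8 gives $v_0\le CL\sqrt{s^3/h}$.

We apply (T1) three times in each round, conditionally on the earlier batches, with $u=CL$. The quantities concerned vanish unless $x\in Q$ or $|b|\le C$, respectively. They are Lipschitz in $x$ or $(w,b)$ with constant $n^C\|g_k\|_\infty$. A union bound over nets of polynomial size therefore makes the following estimates uniform, for all rounds, w.h.p.

First take $\xi=g_k(X)p(x-X)$. By (8),
$$
\|g_{k+1}\|_\infty\le\|g_k\|_\infty\le C/h.
$$

Next take the $L^2$-valued variable $\xi=g_k(X)\,p(\cdot-X)\,\psi(\cdot)$. Its norm is at most $\|g_k\|_\infty\|p\|_2\|\psi\|_\infty$. Translation invariance of $\Psi$ gives
$$
\mathbb E\|\xi\|_2^2=\int p(x')^2\int g_k(x)^2\,\psi(x+x')^2\,dx\,dx'\le\|p\|_2^2\,v_k^2 .
$$
By (8), it follows that $v_{k+1}\le\frac12v_k+L^Cs/(h\sqrt n)$. Hence, for all $k$,
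$$
v_k\le L^C\Big(\sqrt{s^3/h}+\frac s{h\sqrt n}\Big).
$$

Finally take $\xi=g_k(X)\psi(X)$. This gives
$$
\sup_{\psi\in\Psi}|\langle e_k,\psi\rangle|\le L^C\Big(\sqrt{\frac{s^3}{nh}}+\frac s{nh}\Big).\tag{11}
$$

**Step 3: telescoping.** Let $r=y-f$. Since $p$ is even,
$$
\langle g_k,r\rangle=\langle\nu_k,r\rangle+\langle e_k,(I-\mathsf P)r\rangle+\langle g_{k+1},r\rangle .
$$
We have $\langle g_0,r\rangle\ge\frac12-h\operatorname{Lip}(f)$ and $|\langle\nu_k,r\rangle|\le\varepsilon\|\nu_k\|_{\rm TV}$. Because $I-\mathsf P$ annihilates affine functions, (1) gives
$$
|\langle e_k,(I-\mathsf P)f\rangle|\le\|f\|_{\mathcal R}\sup_{\psi\in\Psi}|\langle e_k,\psi\rangle|.
$$
Sum over $k<T$, and use (6), (10), (11) and $\|g_T\|_1\le1/n$. ∎

### B.3 Proof of the lower bound in Theorem 1 and of Theorem 2, part 3

Let $\Lambda=L^7$ or $\Lambda=n^{1/m}$ with $m\ge d+2$. Take
$$
h=n^{-\alpha_d},\qquad s=\Lambda^{2/d}\delta,\qquad R_j=\Lambda^js\quad(j\le K),
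$$
where $K$ is maximal with $R_K\le1/\Lambda$. All ratios $R_{j+1}/R_j$ are at most $\Lambda^2$, so
$$
\eta_jR_j^{d-1}\ge s^{3/2}R_j^{d-3/2}/\Lambda\ge s^d/\Lambda=\Lambda/n.
$$
The parameters are therefore admissible with $\gamma=1/\Lambda$. By the definition of $\alpha_d$, both $\sqrt{\delta^3/(nh)}$ and $\delta/(nh)$ are at most $h$. Proposition 9 gives
$$
\tfrac12-\varepsilon W-o(1)\le L^C\Lambda^{3/d}\,h\,M_n(\varepsilon).
$$
Taking $\varepsilon=0$ and $\Lambda=L^7$ completes the proof of Theorem 1.

For Theorem 2, take $\Lambda=n^{1/m}$, so that $K\le m$ and $T=8m$. By (7) and (10),
$$
\|g_{k+1}\|_1\le(4m+4)\|g_k\|_1+o(1).
$$
Thus $W\le(4m+4)^{8m}$ and $\varepsilon W\le1/4$ w.h.p. Since $3/d<1$, we obtain $M_n(\varepsilon)\ge n^{\alpha_d-1/m}$ w.h.p. ∎

### B.4 Proof of Theorem 2, part 2

The upper bounds are the cases $J=1,2$ of part 1.

**Lower bound for $\varepsilon<1/4$.** Take $h,\rho_1,\rho_2,\tau_2$ from Appendix A.3 with $J=2$. Fix a small $\kappa>0$, put $\Lambda=n^\kappa$, and choose
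$$
s=R_0=\Lambda^2\rho_1,\qquad R_j=\Lambda^{j+1}\rho_2\quad(1\le j\le K),
$$
with $K$ maximal such that $R_K\le1/\Lambda$. Then $\eta_0=\Lambda^2\tau_2$. By (3),
$$
n\eta_0R_0^{d-1}=\Lambda^{2d},\qquad n\eta_jR_j^{d-1}\ge n\eta_0R_1^{d-1}/\Lambda=\Lambda^{2d-3}\eta_0/h\quad(j\ge1).\tag{12}
$$
The ratio $\tau_2/h$ is a fixed positive power of $n$, so $\eta_0/h\ge\Lambda^3$ for small $\kappa$. The parameters are then admissible with $\gamma=\Lambda^{-2d}$, and $K$ and $T$ are bounded. We claim that $W\le2+o(1)$.

Write $p=p_0+p'$, where the probability density $p_0$ is the kernel of $\mathsf A_0\mathsf B_0$. By (12),
$$
\|p'\|_2^2\le Cnh\Lambda^{3-2d}/\eta_0.
$$
Each $p'*e_k$ is supported in $Q\cap\{|t|\le C\eta_0\}$. Cauchy–Schwarz and (9) give
$$
\mathbb E\|p'*e_k\|_1^2\le C\Lambda^{3-2d}\to0.\tag{13}
$$

Let $S_k$ be the union of the boxes $X+k\operatorname{supp}p_0$ over $X\in\mathcal B_0\cap\operatorname{supp}g_0$. W.h.p. there are at most $Cnh$ such points, so $|S_k|\le Ch/\gamma$ for $k\le T$.

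Consider first
$$
g_1=p_0*g_0-p_0*\nu_0+p'*e_0.
$$
Since $g_0$ has mean zero in $t$, we have $\|p_0*g_0\|_1\le Ch/\eta_0=o(1)$. The second term is supported in $S_1$ and has $L^1$ norm at most $1+o(1)$. With (13), this shows that $\|g_1\|_1\le1+o(1)$ and $\|g_1\mathbf 1_{S_1^c}\|_1=o(1)$.

For $k\ge1$, we have $S_k+\operatorname{supp}p_0=S_{k+1}$, and hence
$$
\|g_{k+1}\mathbf 1_{S_{k+1}^c}\|_1\le|e_k|(S_k^c)+\|p'*e_k\|_1.
$$
The conditional mean of $|e_k|(S_k^c)$ is at most $2\|g_k\mathbf 1_{S_k^c}\|_1$. Induction over the bounded number of rounds gives $\|g_k\mathbf 1_{S_k^c}\|_1=o(1)$.

For $k\ge2$, (9) shows that $(h/\gamma)\,\mathbb E\|g_k\|_2^2\le CL^6\gamma\to0$. Therefore
$$
\|g_k\mathbf 1_{S_k}\|_1^2\le|S_k|\,\|g_k\|_2^2=o(1).
$$
So $\|g_k\|_1=o(1)$ for $k\ge2$, and (10) proves the claim.

Finally, $\sqrt{s^3/(nh)}=\Lambda^3h$ and $s/(nh)=\Lambda^2n^{-2/3}\le\Lambda^2h$. Proposition 9 yields
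$$
\tfrac12-2\varepsilon-o(1)\le L^Cn^{3\kappa}\,h\,M_n(\varepsilon).
$$
As $\kappa$ can be arbitrarily small, $M_n(\varepsilon)\ge n^{\alpha_{d,2}-o(1)}$.

**Lower bound for $\varepsilon<1/2$.** Put $h=n^{-\alpha_{d,1}}=n^{-(d+2)/(3d)}$. W.h.p. at least $cnh$ sample points $(t_i,z_i)$ lie in $[-h,h]\times[-a,a]^{d-1}$. Given their number and the $z_i$, their labels are independent fair bits.

Suppose $f$ fits within $\varepsilon$ and $\|f\|_{\mathcal R}\le1/(hL^2)$. By (6), the function $z\mapsto f(0,z)-\frac12$ separates these labels with margin $\frac12-\varepsilon-o(1)$. By (2) and (T2) in dimension $d-1$, some element of $\mathcal N_k$ also separates them, where
$$
k\le C(hL^2)^{-2(d-1)/(d+2)}\le Cnh/L^2.
$$
By the count in (T3), this has probability at most $n^{Ck}2^{-cnh}\to0$. Hence $M_n(\varepsilon)\ge L^{-2}n^{\alpha_{d,1}}$ w.h.p. ∎

## C Proof of Theorem 4

**Lower bounds.** We show that every $f$ of finite norm satisfies
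$$
\operatorname{Risk}(f)\ge c/(1+\|f\|_{\mathcal R}).\tag{14}
$$
Use the coordinates of Appendix B, and put $\tau=a/(4+4\|f\|_{\mathcal R})$. For fixed $z$, the derivative of $t\mapsto f(t,z)$ has total variation at most $\|f\|_{\mathcal R}$.

Suppose $|f-y|\le1/10$ at some point in each of the intervals $(-4\tau,-3\tau)$, $(-\tau,0)$ and $(0,\tau)$. The two successive difference quotients are then at most $0.1/\tau$ and at least $0.4/\tau$. They differ by more than $\|f\|_{\mathcal R}$, which is impossible. So $|f-y|>1/10$ throughout one of the intervals. Integrating over $z$ proves (14).

Comparison with interpolants shows that each penalized minimizer has $\|\hat f\|_{\mathcal R}\le M_n(0)$. Theorem 1 and (14) now give part 1 and the lower bound in part 2.

**Upper bound in part 2.** Let $f$ be an interpolant with $\|f\|_{\mathcal R}\le M:=L^Cn^{\alpha_d}$, and put $\beta=2d/(d+3)<2$. For each dyadic $\tau\in[1/n,1]$, (T2) gives $f_\tau\in\mathcal N_k$ with
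$$
k\le C(M/\tau)^\beta,\qquad \sup_\Omega|f-f_\tau|\le\tau/2.
$$
The set $\{|f_\tau-f_{\sf DT}|>\tau/2\}$ misses the sample and contains $\{|f-f_{\sf DT}|>\tau\}$. It is determined by the fixed tree and four sets of the form $\{g>0\}$ with $g\in\mathcal N_k$. By (T3), w.h.p. its volume is at most $CL(M/\tau)^\beta/n$, simultaneously for all such $f$ and $\tau$. Therefore
$$
\operatorname{Risk}(f)\le\frac4{n^2}+\frac{CLM^\beta}n\sum_\tau\tau^{2-\beta}\le L^Cn^{-1/3},
$$
because $\alpha_d\beta=2/3$ for $d\ge3$.

**Part 3.** The interpolant of Appendix A.2 has norm at most $L^CM_n(0)$ by Theorem 1. It equals $f_{\sf DT}$ outside the $h$-slabs and, w.h.p., at most $Cnh$ balls of radius $\delta$. These sets have total volume $O(h)=O(n^{-\alpha_d})$. ∎
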